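\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Sharp Dimension Dependence of Mixing Rates\\ in High Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong mixing ($\alpha$) and maximal correlation ($\rho$) coefficients of a stable Gaussian vector autoregression decay at a rate that does not involve the dimension. We determine what happens for common non-Gaussian innovations. For a $p$-dimensional VAR(1) with independent uniform or exponential innovations, the largest $\alpha(n)$ and the largest $\rho(n)$ over transition matrices of norm at most $a<1$ are both of exact order $\min\{1,a^{\,n-\log_2\log p}\}$ for $n\le p/2$. A singularity of order $\gamma<2$ in the innovation density changes the base $2$ to $2/(2-\gamma)$. At the critical order, as for the triangular law, the delay is the iterated logarithm $\log^*p$. The dimension can be replaced by the rank, and the upper bounds hold for nonlinear autoregressions. For nonlinear contractions of unrestricted dimension, we compute the worst-case $\rho(n)$ exactly, for every lag and without any regularity of the innovation law.
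\end{abstract}

\section{Introduction}
Much of the theory of dependent data assumes a rate of decay for the $\alpha$-mixing coefficient of \cite{Ros}, the $\rho$-mixing coefficient of \cite{KR}, or the $\beta$-mixing coefficient of \cite{VR}. In fixed dimension, a stable autoregression whose innovation density has bounded variation and a finite mean is geometrically $\alpha$- and $\beta$-mixing \citep{Gor,PT}. Some smoothness is needed for this \citep{And}.

In high dimension one must know how the constants in such results grow. \cite{HW} showed that $\beta(n)$ can stay large up to lags of order $\log p$, whereas $\alpha(n)$ and $\rho(n)$ have dimension-free bounds for Gaussian models. They pointed out that tracking the constants is a real difficulty outside the Gaussian case. \cite{Yin} proposed to verify $\rho$-mixing through Pearson's $\phi^2$, and bounded $\phi^2$ for Gaussian models of fixed rank. For non-Gaussian innovations, the classical proofs and the recent triangular array criterion of \cite{Hei} rest on total variation estimates, so they meet the same $\log p$ barrier as $\beta(n)$.

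We find the true dependence on the dimension. Consider the VAR(1) model $\X(t)=A\X(t-1)+\bxi(t)$ in $\R^p$, where the innovation coordinates are independent and uniform on $[-1,1]$. A special case of our main theorem is
\[
\sup_{\|A\|\le1/2}\alpha(n)\;\asymp\;\sup_{\|A\|\le1/2}\rho(n)\;\asymp\;\min\{1,\,2^{-n}\log p\},\qquad 1\le n\le p/2 .
\]
Thus the process can remain almost perfectly dependent for $\log_2\log p-O(1)$ steps, and after $\log_2\log p$ steps it must forget at the Gaussian rate. Up to an additive constant, this delay does not depend on the contraction factor. It depends only on the singularities of the innovation density. For chi-square innovations with $1,2,3,4$ degrees of freedom, the delay is respectively
\[
\log_{4/3}\log p,\qquad \log_2\log p,\qquad \log_4\log p,\qquad \log^*p .
\]
The mechanism is a dimension-free recursion for the Fisher information that $\X(n)$ carries about $\X(0)$. For uniform innovations this information is polynomial in $p$ after a few steps, and each further step takes its square root. Autoregressions on trees with rapidly growing degrees show that this cannot be improved.

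Several ingredients are borrowed. Bounding a maximal correlation by a Poincar\'e constant and a gradient estimate is a known device; see \cite{KO} for the Gaussian channel and \cite{Tra} for Markov kernels. Our recursion refines the Fisher information inequality of \cite{Sta} so that it remains useful when the information is infinite. The lower bound combines broadcasting on trees \citep{EKPS}, the fast rates of non-regular location problems \citep{IH}, and the testing argument of \cite{LeC} and \cite{Bir}. The central limit argument in Section \ref{sec:nonlinear} follows an idea of \cite{GRS}.

The rest of this section fixes definitions and notation. Section 2 proves the main theorem and applies it to VAR(1), VARMA(1,1) and nonlinear models. Auxiliary lemmas are in the appendix.

\begin{definition}
\citep{Bra}. For a stationary sequence $\{\X(t)\}_{t\in\mathbb Z}$, let $\mathcal A=\sigma(\X(t),t\le0)$ and $\mathcal B=\sigma(\X(t),t\ge n)$. Then
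\[
\alpha(n)=\sup_{U\in\mathcal A,\,V\in\mathcal B}|\Prob(U\cap V)-\Prob(U)\Prob(V)|,\qquad
\rho(n)=\sup_{f\in L^2(\mathcal A),\,g\in L^2(\mathcal B)}|\mathrm{Corr}(f,g)|,
\]
and $\beta(n)=\E\sup_{V\in\mathcal B}|\Prob(V\mid\mathcal A)-\Prob(V)|$.
\end{definition}

We always have $4\alpha(n)\le\rho(n)$. For a Markov chain, $\mathcal A$ and $\mathcal B$ may be replaced by $\sigma(\X(0))$ and $\sigma(\X(n))$.

\begin{definition}
For a real random variable $\xi$, let $\cS$ be the set of smooth $f:\R\to\R$ such that $f,f',f''$ are bounded and $\E f'(\xi)^2<1$. The Poincar\'e constant of $\xi$ is $C_P=\sup_{f\in\cS}\var f(\xi)$. The Fisher information of an absolutely continuous, integrable $g\ge0$ is $J(g)=\int_{\{g>0\}}g'^2/g$. If $\xi$ has density $q$, its Hellinger modulus is $H(h)=\|\sqrt{q(\cdot-h)}-\sqrt q\|_{L^2(\R)}$.
\end{definition}

If $C_P<\infty$, then $\E\xi^2<\infty$, and a vector $\bxi$ of independent copies of $\xi$ satisfies $\var u(\bxi)\le C_P\E|\nabla u(\bxi)|^2$ \citep[Chapter 4]{BGL}.

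\subsection{Triangular Array Setting}
As in \cite{HW} and \cite{Yin}, row $T$ of the array consists of $T$ consecutive observations from a stationary model of dimension $p_T$, and the model may change with $T$. Our bounds are non-asymptotic, so we drop the index $T$ and study
\begin{equation}\label{model}
\X(t)=F(\X(t-1))+\bxi(t)\in\R^p ,
\end{equation}
where the coordinates $\xi_i(t)$, $i\le p$, $t\in\mathbb Z$, are independent copies of $\xi$.

Let $L\ge1$ and $0<a<1$. We call $F$ \emph{$(L,a)$-stable} if the map $(F+z_n)\circ\dots\circ(F+z_1)$ is $La^n$-Lipschitz for all $n\ge1$ and $z_1,\dots,z_n\in\R^p$. This covers matrices with $\|A^n\|\le La^n$, and all $a$-Lipschitz maps. We say that $F$ has \emph{rank at most $k$} if $F=F\circ\Pi$ for an orthogonal projection $\Pi$ of rank at most $k$. One can always take $k=p$. If $F$ is stable and $\E\log(1+|\xi|)<\infty$, backward iteration converges and gives the unique stationary solution of \eqref{model}, as in \cite{DF}.

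\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for the vector of ones. The constants $c,C>0$ may change from line to line, and never depend on $n$, $p$, $k$ or the particular $F$. The relation $x\asymp y$ means $cy\le x\le Cy$. The number of applications of $\log$ needed to bring $x$ to at most $1$ is $\log^*x$. For $h\in(0,1]$ and $k\ge1$, put
\[
\begin{array}{llll}
0<\gamma<2:\quad& w(h)=h^\gamma,& N(k)=\log_\lambda\log(ek),\quad&\lambda=2/(2-\gamma);\\[2pt]
\gamma=2:& w(h)=h^2\log(e/h),\quad& N(k)=\log^*k.&
\end{array}
\]
Let $\bar\gamma=\min(\gamma,1)$. In both cases $w(1)=1$, $w(h)/h^2$ is nonincreasing, and $w(h)/h^{\bar\gamma}$ is nondecreasing. In particular $h^2\le w(h)\le h^{\bar\gamma}$.

\section{VAR, VARMA and Nonlinear Models}
We begin with two lemmas, in which $F$ is $(L,a)$-stable and $\xi$ has a density. Let $\pi$ be the stationary law, and let $\cL$ be the class of bounded Lipschitz functions on $\R^p$. Put
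\[
Pf(x)=\E f(F(x)+\bxi),\qquad V_nf=P^n(f^2)-(P^nf)^2 .
\]
Inequalities involving gradients are meant Lebesgue almost everywhere. This is enough, because $\pi$ and the transition laws have densities. For the same reason, inequalities for smooth functions of $\bxi$ extend to $\cL$ by mollification. For $f\in\cL$,
\begin{align}
V_{m+n}f&=V_m(P^nf)+P^mV_nf,\label{total}\\
|\nabla P^nf|^2&\le L^2a^{2n}P^n|\nabla f|^2.\label{contract}
\end{align}
The first relation is the law of total variance. The second follows by running two copies of the chain with the same innovations.

\begin{definition}
Let $\cI_n\in[0,\infty]$ be the least constant such that $|\nabla P^nf|^2\le\cI_nV_nf$ for all $f\in\cL$. In particular $\cI_0=\infty$.
\end{definition}

This is the variational form of the largest Fisher information that $\X(n)$ carries about the starting point, over all starting points and directions.

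\begin{lemma}\label{lem:mix}
Suppose $V_mf\le C_*P^m|\nabla f|^2$ for all $m\ge1$ and $f\in\cL$, and $F$ has rank at most $k$. If $\cI_n<\infty$, then
\[
\rho(n)^2\le\frac{C_*\cI_n}{1+C_*\cI_n},\qquad \beta(n)^2\le kC_*\cI_n .
\]
If $C_P<\infty$, the hypothesis holds with $C_*=C_PL^2/(1-a^2)$.
\end{lemma}

\begin{proof}
Integrate the hypothesis against $\pi$ and let $m\to\infty$. Stability gives $\var_\pi(P^mf)\to0$, so $\var_\pi f\le C_*\int|\nabla f|^2d\pi$. Applying this to $P^nf$ yields
\[
\var_\pi(P^nf)\le C_*\cI_n\int V_nf\,d\pi=C_*\cI_n\{\var_\pi f-\var_\pi(P^nf)\}.
\]
Since $\cL$ is dense in $L^2(\pi)$, the bound on $\rho(n)$ follows.

If $0\le f\le1$, then $P^nf$ is $\frac12\cI_n^{1/2}$-Lipschitz and depends only on $\Pi x$. Hence the total variation distance between $P^n(x,\cdot)$ and $P^n(y,\cdot)$ is at most $\frac12\cI_n^{1/2}|\Pi(x-y)|$. The Poincar\'e inequality for $\pi$ gives $\iint|\Pi(x-y)|^2d\pi\,d\pi\le2kC_*$, which proves the bound on $\beta(n)$.

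Finally, $V_1u\le C_PP|\nabla u|^2$, so \eqref{total} and \eqref{contract} give
\[
V_mf=\sum_{j=0}^{m-1}P^{m-1-j}V_1(P^jf)\le C_PL^2\sum_{j\ge0}a^{2j}\,P^m|\nabla f|^2 .\qedhere
\]
\end{proof}

The next function measures how much information survives the addition of one innovation.

\begin{definition}
For $I\in(0,\infty]$, let
\[
K(I)=\sup_{f\in\cS,\ \E f'(\xi)\ne0}\ \frac{\{\E f'(\xi)\}^2}{\var f(\xi)+1/I}\ \in(0,I].
\]
\end{definition}

The value $K(\infty)$ is Huber's form of the Fisher information. It equals $J(q)$ if $\xi$ has an absolutely continuous density $q$, and is infinite otherwise \citep[Section 4.4]{Hub}.

\begin{lemma}\label{lem:rec}
If $F$ is $b$-Lipschitz and $\cI_n\le I\in(0,\infty]$, then $\cI_{n+1}\le b^2K(I)$, in every dimension.
\end{lemma}

\begin{proof}
We may assume $K(I)<\infty$. By rescaling, every bounded Lipschitz $v:\R\to\R$ satisfies
\[
\{\E v'(\xi)\}^2\le K(I)\{\var v(\xi)+I^{-1}\E v'(\xi)^2\}.
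\]
Given $u\in\cL$, apply this to $u_i(z)=\E[u(\bxi)\mid\xi_i=z]$. We have $\E u_i'=\E\,\partial_iu$ and $\E u_i'^2\le\E(\partial_iu)^2$. Independence of the coordinates gives $\sum_i\var u_i(\xi_i)\le\var u(\bxi)$. Summing over $i$, we obtain
\[
|\E\nabla u(\bxi)|^2\le K(I)\{\var u(\bxi)+I^{-1}\E|\nabla u(\bxi)|^2\}.
\]
Take $u=(P^nf)(F(x)+\cdot)$, and use $I^{-1}|\nabla P^nf|^2\le V_nf$ and \eqref{total}:
\[
|\nabla P^{n+1}f|^2\le b^2K(I)\{V_1(P^nf)+PV_nf\}=b^2K(I)\,V_{n+1}f .\qedhere
\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,2]$, $a\in(0,1)$ and $L,M\ge1$. For the model \eqref{model}, consider
\begin{itemize}
\item {\bf Assumption (A1)} $F$ is $(L,a)$-stable and has rank at most $k$;
\item {\bf Assumption (A2)} $\xi$ has a density $q$, and $C_P<\infty$;
\item {\bf Assumption (A3)} for every $h\in(0,1]$ there is an absolutely continuous $g_h$ such that $0\le g_h\le q$ almost everywhere, $\int(q-g_h)\le Mw(h)$, and $J(g_h)\le Mw(h)/h^2$;
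\item {\bf Assumption (A4)} $H(h)^2\ge w(h)/M$ for every $h\in(0,1]$.
\end{itemize}
{\rm(i)} Under {\rm(A1)--(A3)}, for all $n,p,k\ge1$,
\[
\rho(n)\le C\,a^{\,n-N(k)},\qquad\beta(n)\le C\sqrt k\,a^{\,n-N(k)},
\]
where $C$ depends only on $\gamma,a,L,M$ and $C_P$.

\smallskip\noindent
{\rm(ii)} Under {\rm(A2)--(A4)}, whenever $p\ge k\ge2n\ge2$, there is a $p\times p$ matrix $A$ with $\|A\|\le a$ and rank at most $k$ such that the model with $F(x)=Ax$ satisfies
\[
\alpha(n)\ge c\min\{1,\,a^{\,n-N(k)}\}.
\]
Here $c$ depends only on $q$ and $a$. Moreover, for every $\varepsilon>0$ there is $n_\varepsilon$, depending only on $\varepsilon,q,a$, such that $A$ can be chosen with $\alpha(n)\ge\frac14-\varepsilon$ whenever also $n\le N(k)-n_\varepsilon$.
\end{theorem}

\begin{remark}
Assumption (A3) says that $q$ is no more singular than $x_+^{\gamma-1}$ is at the origin, and (A4) says that it is at least that singular. Every density of bounded variation satisfies (A3) with $\gamma=1$ (Lemma \ref{A:examples}). If $J(q)<\infty$, then $\cI_1\le L^2J(q)$ by Lemma \ref{lem:rec}, and the proof below gives (i) with $N(k)$ replaced by $0$.
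\end{remark}

\begin{remark}
For fixed rank, part (i) is dimension-free, which is the kind of conclusion sought in \cite{Yin}. We do not use the criterion proposed there, because a uniform bound on $\phi^2$ does not by itself give a uniform rate. Indeed, let $\varphi$ be the standard normal density on $\R^p$, and let two consecutive states have density $\varphi(x)\varphi(y)\{1+r\,\mathrm{sgn}(x_1y_1)\}$. Then $\phi^2=r^2<1$ and $\rho(n)=r^n$, and $r$ may tend to $1$ along the array.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $I\ge1$, $h=I^{-1/2}$ and $f\in\cS$. Integration by parts and the Cauchy--Schwarz inequality give
\[
|\E f'(\xi)|=\Big|-\!\int\{f-\E f(\xi)\}g_h'+\int f'(q-g_h)\Big|
\le\{J(g_h)\var f(\xi)\}^{1/2}+\Big\{\int(q-g_h)\Big\}^{1/2}.
\]
A second use of Cauchy--Schwarz shows that
\[
K(I)\le J(g_h)+I\int(q-g_h)\le2MI\,w(I^{-1/2}).
\]
With $B=2ML^2$, Lemma \ref{lem:rec} therefore gives, for $I\ge1$,
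\begin{equation}\label{step}
\cI_n\le I\quad\Longrightarrow\quad\cI_{n+1}\le
\begin{cases}B\,I^{1/\lambda},&\gamma<2,\\ B\log(eI),&\gamma=2.\end{cases}
\end{equation}
Lemma \ref{A:start} provides constants $m_0$ and $D,s\ge1$ with $\cI_{m_0}\le Dk^s$.

If $\gamma<2$, iterating \eqref{step} gives
\[
\log\cI_{m_0+j}\le\lambda^{-j}\log(Dk^s)+\frac{\lambda}{\lambda-1}\log B .
\]
For $j=\lceil N(k)\rceil$ we have $\lambda^j\ge\log(ek)$, so the right side is bounded by a constant.

If $\gamma=2$, enlarge $D$ so that $D\ge B(1+\log D+s)$. Then, for $x\ge1$, \eqref{step} turns the bound $Dx^s$ into the bound $D\max(1,\log x)^s$. Hence $\cI_{m_0+N(k)}\le D$.

In both cases $\cI_{n_1}\le C$ for $n_1=m_0+\lceil N(k)\rceil$. For $n\ge n_1$, \eqref{contract} and \eqref{total} give
\[
|\nabla P^nf|^2\le CL^2a^{2(n-n_1)}P^{n-n_1}V_{n_1}f\le CL^2a^{2(n-n_1)}V_nf .
\]
Thus $\cI_n\le Ca^{2(n-N(k))}$, and Lemma \ref{lem:mix} gives both bounds. For $n<n_1$ they are trivial once $C\ge a^{-m_0-1}$.
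\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{Step 1: autoregressions on trees.} Index some of the coordinates by the vertices of a rooted tree. If $v$ has $d$ children, set $A_{uv}=a/\sqrt d$ for each child $u$. Set all other entries to zero. The columns of $A$ have disjoint supports and norms $a$ or $0$, so $\|A\|\le a$. The rank is at most the number of vertices. Write $|v|$ for the depth of $v$, and put $Y_v=X_v(|v|)$ and $\zeta_v=\xi_v(|v|)$. Then $Y_{\rm root}=\zeta_{\rm root}$, and
\[
Y_u=\frac a{\sqrt d}\,Y_v+\zeta_u\qquad\text{for each child $u$ of $v$.}
\]

\emph{Step 2: recovering the root.} Let $\eta_0,\dots,\eta_m\in(0,1]$ satisfy
\begin{equation}\label{eta}
D\,\eta_i/\sqrt{w(\eta_i)}\le\eta_{i-1},\qquad1\le i\le m,
\end{equation}
where $D=\max(2,\sqrt{6C_1}/a)$ and $C_1$ is the constant of Lemma \ref{A:location}. Take the tree of depth $m$ in which each vertex at depth $i-1$ has $d_i=\lceil1/w(\eta_i)\rceil+4\le6/w(\eta_i)$ children.

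We claim that each $v$ at depth $i$ has an estimator $\widehat Y_v=Y_v+e_v$, computed from the leaf values, with $\E e_v^2\le\eta_i^2$. Here $e_v$ is a function of the $\zeta_u$ at strict descendants $u$ of $v$, and it is the same function for all $v$ at that depth.

At the leaves take $e_v=0$. Suppose the claim holds at depth $i$, and let $|v|=i-1$. The children of $v$ supply the observations
\[
\widehat Y_u=\theta+\zeta_u+e_u,\qquad\theta=aY_v/\sqrt{d_i}.
\]
The pairs $(\zeta_u,e_u)$ are i.i.d., and $e_u$ is independent of $\zeta_u$. Let $\widehat\theta$ be the estimator of Lemma \ref{A:location}, and put $\widehat Y_v=\sqrt{d_i}\,\widehat\theta/a$. By equivariance, its error depends only on the variables $\zeta_u+e_u$. Its mean square is at most $C_1d_i\eta_i^2/a^2\le\eta_{i-1}^2$. This proves the claim. So the leaves determine the root up to an independent error of mean square at most $\eta_0^2$.

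\emph{Step 3: the size of the tree.} Put $x_i=1/\eta_i$. The number $S$ of vertices satisfies $S\le2\prod_{i=1}^md_i\le2\prod_{i=1}^m6x_i^2$.

If $\gamma<2$, then \eqref{eta} holds with $x_i=(Dx_{i-1})^\lambda$. This gives $\log x_i\le C\lambda^i\log(ex_0)$, and hence
\[
\log(2eS)\le C\lambda^m\log(ex_0).
\]

If $\gamma=2$, then \eqref{eta} holds with $x_i=\exp(D^2x_{i-1}^2)$. Here $x_i\ge6x_{i-1}^2$, so $S\le2\prod_{i=1}^mx_i^3\le2x_m^6$. The numbers $z_i=(2Dx_i)^6$ satisfy $\log z_i\le z_{i-1}$ and $2S\le z_m$. Hence
\[
\log^*(2S)\le m+\log^*z_0 .
\]

In both cases there is $n_0=n_0(\eta_0)\ge0$ such that $S\le k/2$ whenever $m\le N(k)-n_0$. The bound $S\le k/2$ also holds for $m=0$.

\emph{Step 4: conclusion.} If $n\le N(k)-n_0(\eta_0)$, take $m=n$. Then $Z=Y_{\rm root}$ is a coordinate of $\X(0)$ with density $q$, and $\widehat Y_{\rm root}$ is a function of $\X(n)$. Let $z$ be a median of $q$. The probability that the events $\{Z\le z\}$ and $\{\widehat Y_{\rm root}\le z\}$ differ is at most $\Prob(|Z-z|\le\eta_0^{1/2})+\eta_0$. Taking $\eta_0$ small gives $\alpha(n)\ge\frac14-\varepsilon$.

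For general $n$, take $\eta_0=1$, $m=\min\{n,\max(0,\lfloor N(k)-n_0\rfloor)\}$ and $r=n-m$. Then $a^r\ge c\min\{1,a^{n-N(k)}\}$. Attach a path with $r$ edges above the root. The new tree has depth $n$ and at most $k/2+n\le k$ vertices. Let $Z$ be the value at its root at time $0$. By Step 2, some function of $\X(n)$ equals $a^rZ+W$, where $W$ is independent of $Z$ and $\E W^2\le C$. With $Z'$ an independent copy of $Z$, the covariance inequality for bounded functions gives
\begin{align*}
4\alpha(n)&\ge\cov\{\tanh Z,\tanh(a^rZ+W)\}\\
&=\tfrac12\E\big[(\tanh Z-\tanh Z')\{\tanh(a^rZ+W)-\tanh(a^rZ'+W)\}\big].
\end{align*}
The integrand is nonnegative. Restricting to $|Z|,|Z'|,|W|\le R$, for a large constant $R$, bounds the expectation below by $ca^r$.
\end{proof}

\subsection{High Dimensional Time Series Models}

\subsubsection{VAR(1)}
Let $F(x)=Ax$ and $\sigma^2=\var\xi$. Suppose that the stationary covariance $\Gamma$ satisfies $\lambda_{\max}(\Gamma)<\zeta$, as in \cite{Yin}. Then $A\Gamma A^\intercal=\Gamma-\sigma^2I\preceq(1-\sigma^2/\zeta)\Gamma$, so $\|A^n\|^2\le(\zeta/\sigma^2)(1-\sigma^2/\zeta)^n$. Thus (A1) holds with $L$ and $a$ depending only on $\zeta/\sigma^2$. For standard innovation laws the main theorem takes the following form.

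\begin{theorem}\label{thm:var}
Suppose that $\xi$ has one of the following laws:
\begin{itemize}
\item a log-concave law whose density has a jump, such as the uniform, exponential or truncated normal law, and set $\gamma=1$;
\item a Gamma law with shape $\gamma\le2$, or a Beta law with smaller parameter $\gamma\le2$;
\item the symmetric triangular law, and set $\gamma=2$.
\end{itemize}
Then, with suprema over $p\times p$ matrices,
\[
\sup_{\|A\|\le a}\alpha(n)\asymp\sup_{\|A\|\le a}\rho(n)\asymp\min\{1,a^{\,n-N(p)}\},\qquad1\le n\le p/2 .
\]
The upper bound with $\gamma=1$ holds for every log-concave density and every $n$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{A:examples} with Theorem \ref{thm:main} for $k=p$, and use $4\alpha(n)\le\rho(n)\le1$.
\end{proof}

For $\gamma<2$, the best constant in a bound $\alpha(n)\le C(p)a^n$ is therefore of exact order $(\log p)^{\log(1/a)/\log\lambda}$. The delay also gives the exact worst-case loss in effective sample size.

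\begin{corollary}
Under {\rm(A2)--(A4)},
\[
\sup_{\|A\|\le a}\ \sup_{f:\,\var_\pi f=1}\ \lim_{T\to\infty}\frac1T\var\sum_{t=1}^Tf(\X(t))\;\asymp\;1+N(p).
\]
\end{corollary}

\begin{proof}
The limit exists and is at most $1+2\sum_n\rho(n)\le C(1+N(p))$.

For the lower bound, use the tree of Step 2 with $\eta_0=1$ and $m=\max(0,\lfloor N(p)-n_0\rfloor)$. Step 2 can be started at any depth $i\le m$. This gives functions $f_i$ with
\[
f_i(\X(t+i))=\xi_{\rm root}(t)+e_i(t),\qquad\E e_i(t)^2\le1,
\]
where $e_i(t)$ is a function of the variables $\xi_v(t+|v|)$, $v\ne{\rm root}$. Different values of $t$ involve disjoint sets of innovations. Hence $f=\sum_{i=0}^mf_i$ has variance at most $(m+1)(\sigma^2+1)$. Its long-run variance is $\var\{(m+1)\xi_{\rm root}(0)+\sum_ie_i(0)\}\ge(m+1)^2\sigma^2$.
\end{proof}

\begin{remark}
Finitely many moments cannot replace (A2). Suppose $\Prob(|\xi|>x)\asymp x^{-\nu}$ for large $x$, and let $n\le\log p/\{4\nu\log(1/a)\}$. Use $m=\lfloor p/(2n+1)\rfloor$ disjoint trees, each made of a root and two paths of length $n$. The two leaves of a tree equal $bZ+W_1$ and $bZ+W_2$, where $b=a^n/\sqrt2$, the variables $Z,W_1,W_2$ are independent, and $\Prob(|W_i|>x)\le Cx^{-\nu}$.

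For $x=m^{1/\nu}$ we have $bx\to\infty$ and $m(bx)^{-2\nu}\to0$ as $p\to\infty$. Consider the event that both leaves of some tree exceed $bx/2$ in absolute value. Up to probability $o(1)$, it lies between $\{\max|Z|>x\}$ and $\{\max|Z|>x/4\}$, where the maxima are over the roots. Both events have probabilities bounded away from $0$ and $1$. So $\alpha(n)\ge c$ at lags of order $\log p$.
\end{remark}

\subsubsection{VARMA(1,1)}
The VARMA(1,1) example of \cite{Yin} is the factor model
\[
\X(t)=\Lambda\Y(t)+\boldsymbol\epsilon(t)\in\R^p,\qquad\Y(t)=A\Y(t-1)+\bxi(t)\in\R^k,
\]
where the $\boldsymbol\epsilon(t)$ are i.i.d.\ and independent of $\Y$. We can allow non-Gaussian factors whose number grows.

\begin{corollary}
If $\|A^n\|\le La^n$ for all $n$ and $\xi$ satisfies {\rm(A2)} and {\rm(A3)}, then $\X$ has $\rho(n)\le Ca^{\,n-N(k)}$. The constant does not depend on $p$, $k$, $\Lambda$ or the law of $\boldsymbol\epsilon(t)$.
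\end{corollary}

\begin{proof}
Let $f$ and $g$ be square integrable functions of $(\X(t))_{t\le0}$ and $(\X(t))_{t\ge n}$. They are independent given the process $\Y$, so $\cov(f,g)=\cov(\E[f\mid\Y],\E[g\mid\Y])$. These conditional expectations depend only on $(\Y(t))_{t\le0}$ and $(\Y(t))_{t\ge n}$ respectively, and their variances are at most those of $f$ and $g$. Apply Theorem \ref{thm:main}(i) to $\Y$.
\end{proof}

\subsubsection{Nonlinear AR(1)}\label{sec:nonlinear}
When the dimension is unrestricted, the recursion of Lemma \ref{lem:rec} loses nothing. Define
\[
I_0=\infty,\qquad I_n=a^2K(I_{n-1}),\qquad
C_a=\sup_{f\in\cS}\frac{\var f(\xi)}{1-a^2\{\E f'(\xi)\}^2}\in\Big[C_P,\frac{C_P}{1-a^2}\Big].
\]

\begin{theorem}\label{thm:exact}
Let $\xi$ be any nonconstant random variable with $\E\log(1+|\xi|)<\infty$. Let $\bar\alpha(n)$ and $\bar\rho(n)$ be the suprema of $\alpha(n)$ and $\rho(n)$ over all $p$ and all $a$-Lipschitz $F:\R^p\to\R^p$. Then, for every $n\ge1$,
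\[
\bar\rho(n)^2=\frac{C_aI_n}{1+C_aI_n},\qquad\frac{\arcsin\bar\rho(n)}{2\pi}\le\bar\alpha(n)\le\frac{\bar\rho(n)}4,
\]
with $\infty/\infty=1$. In particular, $\bar\alpha(n)\to0$ if and only if $\xi$ has finite Fisher information and finite Poincar\'e constant. Otherwise $\bar\alpha(n)=1/4$ for every $n$.
\end{theorem}

For standard normal $\xi$ we have $K(I)=I/(1+I)$ and $C_a=1/(1-a^2)$, and the formula reduces to $\bar\rho(n)=a^n$.

\begin{proof}
If $K(\infty)=\infty$, then every $I_n$ is infinite. Otherwise $I_n\le a^{2n}K(\infty)$. Also $C_a>0$ and $I_n>0$. So the last two assertions follow from the displayed ones.

\emph{Upper bound.} We may assume $C_aI_n<\infty$, in which case $\xi$ has a density. Lemma \ref{lem:rec} gives $\cI_n\le I_n$. By rescaling, every bounded Lipschitz $v:\R\to\R$ satisfies
\[
\var v(\xi)+a^2C_a\{\E v'(\xi)\}^2\le C_a\E v'(\xi)^2 .
\]
For $u\in\cL$, apply this to $\E[u(\bxi)\mid\xi_1,\dots,\xi_i]$ as a function of $\xi_i$. Take expectations, use Jensen's inequality, and sum over $i$. The result is
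\[
\var u(\bxi)+a^2C_a|\E\nabla u(\bxi)|^2\le C_a\E|\nabla u(\bxi)|^2 .
\]
Hence $V_1u+C_a|\nabla Pu|^2\le C_aP|\nabla u|^2$. Since $V_{m+1}u=V_m(Pu)+P^mV_1u$, induction gives $V_mu\le C_aP^m|\nabla u|^2$. Now use Lemma \ref{lem:mix} with $C_*=C_a$.

\emph{Lower bound.} Choose $f_{-m},\dots,f_n\in\cS$ with $\E f_j(\xi)=0$, and put $b_j=\E f_j'(\xi)$ and $\sigma_j^2=\var f_j(\xi)$. We take $\sigma_0>0$, and $b_j\ne0$ for $j\ge1$. Let $T_j:\R^d\to\R$ be the $1$-Lipschitz map that Lemma \ref{A:lipschitz} associates with $f_j$. Split the state into blocks $x^{(-m)},\dots,x^{(n)}\in\R^d$, and define
\[
F(x)^{(-m)}=0,\qquad F(x)^{(j)}=a\,d^{-1/2}\,T_{j-1}(x^{(j-1)})\mathbf 1\quad(j>-m).
\]
This map is $a$-Lipschitz. By Lemma \ref{A:lipschitz}, the central limit theorem and induction on $j$, the variables $T_j(\X^{(j)}(j))$ converge jointly in law, as $d\to\infty$, to the Gaussian chain
\[
S_{-m-1}=0,\qquad S_j=ab_jS_{j-1}+\sigma_jG_j ,
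\]
where the $G_j$ are independent standard normal variables. Put $r=|\mathrm{Corr}(S_0,S_n)|$. Testing with truncations of the identity gives $\bar\rho(n)\ge r$. Testing with signs gives $\bar\alpha(n)\ge\arcsin(r)/(2\pi)$.

It remains to optimize $r$. For $0\le j\le n$, write $S_n=\kappa_jS_j+W_j$ with $W_j$ independent of $S_j$, and let $Q_j=\kappa_j^2/\var W_j$. Then
\[
r^2=\frac{Q_0\var S_0}{1+Q_0\var S_0},\qquad Q_n=\infty,\qquad Q_{j-1}=\frac{a^2b_j^2}{\sigma_j^2+1/Q_j}.
\]
The last expression is continuous and increasing in $Q_j\in(0,\infty]$. So the supremum of $Q_0$ over $f_1,\dots,f_n$ is $I_n$. If $f_{-m}=\dots=f_0$ and $m\to\infty$, then $\var S_0\to\sigma_0^2/(1-a^2b_0^2)$, whose supremum over $f_0$ is $C_a$.
\end{proof}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{A:start}
Under {\rm(A1)} and {\rm(A3)}, there are constants $m_0$ and $D,s\ge1$, depending only on $\gamma,L,M$, such that $\cI_{m_0}\le Dk^s$.
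\end{lemma}

\begin{proof}
Let $s=2/\bar\gamma$ and $0<\delta\le1/2$. Choose $h$ with $Mw(h)=\delta$, so that $h\ge(\delta/M)^{1/\bar\gamma}$, and put $q_\delta=g_h/\int g_h$. Then $q=(1-\delta)q_\delta+\delta r_\delta$ for some density $r_\delta$, and $J(q_\delta)\le C\delta^{-s}$.

Generate $\bxi$ by declaring each coordinate bad with probability $\delta$, independently. Draw the bad coordinates from $r_\delta$ and the others from $q_\delta$. Let $U$ be the set of bad coordinates, and let $\Omega_\delta$ be the event $\sum_{i\in U}\Pi_{ii}\le1/2$. Markov's inequality gives $\Prob(\Omega_\delta^c)\le2k\delta$. Define
\[
G_\delta u(x)=\E[u(F(x)+\bxi);\Omega_\delta],\qquad R_\delta=P-G_\delta .
\]
Both operators map $\cL$ into $\cL_\Pi=\{u\in\cL:u=u\circ\Pi\}$. By Cauchy--Schwarz,
\begin{equation}\label{Rbound}
(R_\delta u)^2\le2k\delta\,P(u^2),\qquad|\nabla R_\delta u|^2\le2k\delta L^2P|\nabla u|^2 .
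\end{equation}

Let $Q$ be the projection onto the coordinates outside $U$. On $\Omega_\delta$, the positive semi-definite matrix $\Pi-\Pi Q\Pi$ has trace at most $1/2$. So $\Pi Q\Pi\succeq\frac12\Pi$. Given $v\in\R^p$, put $v'=Q(\Pi Q\Pi)^{-1}\Pi v$, with the inverse taken on the range of $\Pi$. This vector vanishes on $U$, and satisfies $\Pi v'=\Pi v$ and $|v'|^2\le2|v|^2$. For $u\in\cL_\Pi$ we have $\partial_vu=\partial_{v'}u$. Integration by parts then gives, on $\Omega_\delta$,
\[
\E[\partial_vu(y+\bxi)\mid U]=-\E\Big[u(y+\bxi)\sum_{i\notin U}v_i'\frac{q_\delta'}{q_\delta}(\xi_i)\,\Big|\,U\Big].
\]
The sum has conditional second moment $|v'|^2J(q_\delta)$. Therefore
\begin{equation}\label{Gbound}
|\nabla G_\delta u|^2\le C\delta^{-s}P(u^2),\qquad u\in\cL_\Pi .
\end{equation}

For $j\ge1$, let $G_j,R_j$ be these operators with $\delta=2^{-j}/(2k)$. Put $G_0=0$ and $R_0=P$. Fix an integer $m>s+1$ and let $u\in\cL_\Pi$. Since $R_j^mu\to0$ uniformly as $j\to\infty$,
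\[
P^mu=\sum_{j\ge0}(R_j^m-R_{j+1}^m)u=\sum_{j\ge0}\sum_{i=0}^{m-1}R_j^{\,i}(G_{j+1}-G_j)R_{j+1}^{\,m-1-i}u .
\]
By \eqref{Rbound} and \eqref{Gbound}, the term with indices $(j,i)$ has squared gradient at most
\[
C(k2^j)^s\,2^{-j(m-1)}P^m(u^2).
\]
The square roots of these bounds are summable, so $|\nabla P^mu|^2\le Ck^sP^m(u^2)$. Take $u=P(f-b)$ with $f\in\cL$ and $b$ rational. Jensen's inequality gives $|\nabla P^{m+1}f|^2\le Ck^sP^{m+1}\{(f-b)^2\}$. Taking the infimum over $b$ proves the lemma with $m_0=m+1$.
\end{proof}

\begin{lemma}\label{A:location}
Under {\rm(A2)--(A4)} there is a constant $C_1$, depending only on $q$, with the following property. Let $\eta\in(0,1]$ and $d=\lceil1/w(\eta)\rceil+4$. Let $Z_1,\dots,Z_d$ be independent copies of $\xi+e$, where $e$ is independent of $\xi$ and $\E e^2\le\eta^2$. Then there is a measurable $\widehat\theta:\R^d\to\R$ such that $\widehat\theta(z+\theta\mathbf 1)=\widehat\theta(z)+\theta$ and $\E\,\widehat\theta(Z)^2\le C_1\eta^2$.
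\end{lemma}

\begin{proof}
\emph{Bounds on $H$.} For $0<h\le1$, (A3) gives
\[
H(h)\le2\|\sqrt q-\sqrt{g_h}\|_{L^2}+\tfrac h2J(g_h)^{1/2}\le3\{Mw(h)\}^{1/2}.
\]
The function $H$ is even, continuous and positive away from $0$, and it tends to $\sqrt2$ at infinity. With (A4), this gives $H(h)^2\asymp w(|h|\wedge1)$ for all $h\ne0$. In particular $H(h)^2\le Cw(\eta)(1+h^2/\eta^2)$. The squared Hellinger distance is convex. So if $e'$ is independent of $\xi$ and $\E e'^2\le9\eta^2$, the laws of $\xi+e'$ and $\xi$ are at Hellinger distance at most $Cw(\eta)^{1/2}$.

\emph{Affinities.} Let $\nu$ be the density of $\xi+e$. For an integer $j\ge1$, let $\kappa_j$ be the supremum of $\int\sqrt{\nu_0\nu_1}$, where $\nu_0$ is a mixture of translates of $\nu$ by points of $[0,\eta]$, and $\nu_1$ is a mixture of translates by points of $[j\eta,(j+2)\eta]$. By the previous paragraph, the Hellinger distance between $\nu_0$ and $\nu_1$ is at least $H(j\eta)-Cw(\eta)^{1/2}$. Hence
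\[
\kappa_j\le\exp\{Cw(\eta)-cw(j\eta\wedge1)\}.
\]
Splitting the integral at $j\eta/2$ and using the inequalities of Cauchy--Schwarz and Chebyshev also gives $\kappa_j\le C/(j\eta)$. Since $\kappa_j\le1$, we have $\kappa_j^d\le\kappa_j^{1/w(\eta)}\kappa_j^4$. The monotonicity of $w(h)/h^{\bar\gamma}$ then gives
\[
\kappa_j^d\le C\exp\{-c(j\wedge\eta^{-1})^{\bar\gamma}\}\min\{1,(j\eta)^{-4}\}.
\]
Summing separately over $j\le1/\eta$ and $j>1/\eta$, we get, uniformly in $\eta$,
\begin{equation}\label{kappa}
\sum_{j\ge1}(j+1)^2\kappa_j^d\le C .
\end{equation}

\emph{The estimator.} Put $\ell_t(z)=\prod_i\nu(z_i-t)$ and $\bar\ell(z)=\int\ell_t(z)\,dt$. The function $\bar\ell$ is the density of $(Z_i-Z_1)_{i\ge2}$ evaluated at $(z_i-z_1)_{i\ge2}$. So it is invariant under adding multiples of $\mathbf 1$, and $0<\bar\ell(Z)<\infty$ almost surely. Integrals of quotients by $\bar\ell$ are taken over $\{0<\bar\ell<\infty\}$.

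Given $Z$, draw $\Theta$ from the density $t\mapsto\ell_t(Z)/\bar\ell(Z)$. By translation invariance, the unconditional density of $\Theta$ at $t$ equals $\int\ell_r\ell_{r+t}/\bar\ell\,dz$ for every $r$. Average over $r\in[0,\eta]$, and put
\[
B_0=\int_0^\eta\ell_r\,dr,\qquad B_j=\int_{j\eta}^{(j+2)\eta}\ell_r\,dr .
\]
Since $\bar\ell\ge\sqrt{B_0B_j}$,
\[
\Prob\{j\eta\le\Theta<(j+1)\eta\}\le\frac1\eta\int\frac{B_0B_j}{\bar\ell}\,dz
\le\sqrt2\int\Big(\frac{B_0}\eta\cdot\frac{B_j}{2\eta}\Big)^{1/2}dz\le\sqrt2\,\kappa_j^d .
\]
For the last inequality, integrate out $z_d,\dots,z_1$ in turn. Under the probability densities $B_0/\eta$ and $B_j/(2\eta)$, the conditional density of each coordinate given the earlier ones is a mixture of the kind that defines $\kappa_j$.

Taking $r=-t$ shows that the density of $\Theta$ is even. So \eqref{kappa} gives $\E\Theta^2\le C_1\eta^2$. Let $\widehat\theta(z)=\int t\,\ell_t(z)\,dt/\bar\ell(z)$ be the Pitman estimator, and put $\widehat\theta(z)=z_1$ on the translation invariant set where this is undefined. Then $\widehat\theta$ is equivariant and $\widehat\theta(Z)=\E[\Theta\mid Z]$ almost surely. Jensen's inequality finishes the proof.
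\end{proof}

\begin{lemma}\label{A:examples}
A density of bounded variation satisfies {\rm(A3)} with $\gamma=1$, and it satisfies {\rm(A4)} with $\gamma=1$ if it has a jump. Every log-concave density has bounded variation and satisfies {\rm(A2)}. The laws listed in Theorem \ref{thm:var} satisfy {\rm(A2)--(A4)} with the stated $\gamma$.
\end{lemma}

\begin{proof}
It suffices to check (A4) for small $h$, because $H$ is continuous and positive on $(0,1]$.

Let $q$ have total variation $V$, and take its lower semicontinuous version. If $n(t)$ is the number of component intervals of $\{q>t\}$, the coarea formula gives $\int_0^\infty n(t)\,dt\le V$. Put
\[
\psi_t(x)=\min\{1,\mathrm{dist}(x,\{q\le t\})/h\},\qquad g_h=\int_0^\infty\psi_t^2\,dt .
\]
Then $g_h\le q$ and $\int(q-g_h)\le2hV$. By Cauchy--Schwarz, $J(g_h)\le4\iint\psi_t'^2\,dx\,dt\le8V/h$. If $q$ has a jump, integration over an interval of length $h$ adjacent to it gives $H(h)^2\ge ch$. A log-concave density is bounded and unimodal, so it has bounded variation, and it has $C_P<\infty$ by \cite{Bob}.

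For the Gamma, Beta and triangular laws we use the criterion of \cite{Muc}. For a density that is positive on an interval, vanishes outside it, and has median $z$, we have $C_P<\infty$ if and only if $\Prob(\xi>x)\int_z^x1/q$ is bounded over $x>z$ in the interval, and the same holds on the left. These laws satisfy the criterion.

In terms of the distance $x$ from the most singular endpoint of the support, they have $q\asymp x^{\gamma-1}$ and $|q'/q|\le C/x$ for small $x$. Let $\psi$ vanish within distance $h$ of the endpoints, equal $1$ beyond distance $2h$, and be linear in that distance in between. Then $g_h=q\psi^2$ has $\int(q-g_h)\le Ch^\gamma$ and
\[
J(g_h)\le2\int\psi^2\frac{q'^2}q+8\int\psi'^2q\le C\Big(1+\int_h^1x^{\gamma-3}dx+h^{\gamma-2}\Big)\le C\,\frac{w(h)}{h^2}.
\]
If $\gamma<2$, then $H(h)^2$ is at least the mass within distance $h$ of that endpoint, which is at least $ch^\gamma$. If $\gamma=2$, then $(\sqrt q)'\ge cx^{-1/2}$ on some interval $0<x\le2x_0$. So $H(h)^2\ge ch^2\int_0^{x_0}(x+h)^{-1}dx\ge cw(h)$ for $h\le x_0$.
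\end{proof}

\begin{lemma}\label{A:lipschitz}
Let $f\in\cS$ with $\E f(\xi)=0$. For all large $d$ there is a $1$-Lipschitz map $T=T^{(d)}:\R^d\to\R$ such that, for every tight sequence of random variables $s_d$,
\[
T(\bxi+s_dd^{-1/2}\mathbf 1)-d^{-1/2}\sum_{i=1}^df(\xi_i)-s_d\,\E f'(\xi)\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Put $S(x)=d^{-1/2}\sum_if(x_i)$. Choose $b>0$ with $\E f'(\xi)^2<b^2<1$, and let
\[
\mathcal G=\{x\in\R^d:|S(x)|\le d^{1/4},\ |\nabla S(x)|\le b\}.
\]
Let $x,y\in\mathcal G$. If $|x-y|\ge2d^{1/4}$, then $|S(x)-S(y)|\le|x-y|$. Otherwise Taylor's formula gives
\[
|S(x)-S(y)|\le\big(b+d^{-1/4}\sup|f''|\big)|x-y| .
\]
So $S$ is $1$-Lipschitz on $\mathcal G$ for large $d$. Let $T(x)=\inf_{y\in\mathcal G}\{S(y)+|x-y|\}$, which is a $1$-Lipschitz extension of $S|_{\mathcal G}$.

At $x=\bxi+s_dd^{-1/2}\mathbf 1$, Taylor's formula and the law of large numbers give the stated expansion with $S$ in place of $T$. They also give $|\nabla S(x)|^2\to\E f'(\xi)^2$ in probability. The expansion shows that $S(x)$ is tight. Hence $x\in\mathcal G$, and so $T(x)=S(x)$, with probability tending to one.
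\end{proof}

\end{document}
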